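# Nonparametric Frontier Estimation with Several Outputs: The Limits of the Conditional Quantile-based Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

With one output, the conditional quantile frontier of Aragon, Daouia and Thomas-Agnan (2005) has three properties. It leaves a proportion $\alpha$ of the comparable firms below it, it never retreats when these firms improve, and a small proportion of outliers cannot push it out of the production set. These authors asked for an extension to several outputs. We prove that, with $d\ge2$ outputs, no functional of the output distribution has all three properties on the absolutely continuous laws on a cube. The first two already force it to be, up to null sets, the ordinary quantile of a fixed scalar index.

We then determine the best compromise. Let the proportion differ from $\alpha$ by at most a small $\eta$, and observe $N$ firms with a contamination rate $\varepsilon$. Uniformly over the same laws, and in a Lévy-type distance, the best accuracy with which any monotone family of frontiers inside the production set can be estimated is of exact order

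$$\min\Big\{1,\ (N\eta)^{-1/2}+\Big(\frac{\log(2+N\eta)}{N\eta}+\frac{\varepsilon}{\eta}\Big)^{1/(d-1)}\Big\}.$$

An explicit estimator, which needs no smoothing, attains this order.

*Key words: conditional quantile, multivariate quantile, production frontier, stochastic dominance, resistance to outliers, minimax rate.*

## 1 Introduction

Efficiency analysis compares a firm with a benchmark derived from the performance of other firms. Let $X\in\mathbb R_+^p$ be the inputs and $Y\in\mathbb R^d$ the outputs of a firm drawn at random. Inequalities between vectors are componentwise, distances are in the sup-norm, and $\mathbf 1=(1,\dots,1)$. As in Cazals, Florens and Simar (2002), the peers of a firm operating at level $x$ are the firms with $X\le x$. We assume that this event has positive probability and write $P_x$ for the law of $Y$ given $X\le x$. For a law $P$ with bounded support, put

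$$\Psi(P)=\{y\in\mathbb R^d\mid y\le z\text{ for some }z\text{ in the support of }P\}.$$

Under free disposability, $\Psi(P_x)$ describes the outputs attainable with $x$, and its boundary is the full frontier. Its empirical version, the free disposal hull (FDH), can be displaced by a single observation.

For $d=1$, Aragon, Daouia and Thomas-Agnan (2005) replaced the endpoint of $P_x$ by its $\alpha$-quantile $q_\alpha(x)$. This partial frontier is *calibrated*: when $P_x$ is continuous, exactly $100\alpha\%$ of the peers lie below it. It is *monotone*: it rises when $P_x$ increases stochastically, which gives their Proposition 2.5 on monotonicity in $x$. It is *resistant*: it stays in the production set under any contamination of mass less than $1-\alpha$. It is also estimable at the rate $\sqrt n$. Their paper closes with the problem of extending the construction to several outputs, possibly through the depth functions surveyed by Serfling (2002).

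Several constructions are now available. The regions of Daouia and Simar (2007), based on the probability of being dominated, are monotone and resistant but not calibrated. The cone quantiles of Hamel and Kostner (2018), a one-sided form of halfspace depth, are also monotone but not calibrated. Belloni and Winkler (2011) interpret the order conditionally on comparability. Kendall quantiles (Garcin, Guégan and Hassani, 2023) and transport quantiles (Chernozhukov, Galichon, Hallin and Henry, 2017) are designed to have a prescribed probability content. Calibration is also the subject of the criticism of partial frontiers by Dai, Kuosmanen and Zhou (2022). These works study particular definitions, and leave open how much a better definition could achieve.

We answer this question for all frontiers that are functionals of $P_x$ and are defined on all absolutely continuous laws on a cube. We characterize those that are monotone and calibrated, and show that none of them is resistant when $d\ge2$. We then allow a calibration error and find the minimax rate of estimation, the optimization being over the definition of the frontier as well as the estimator. For frontiers defined on all absolutely continuous laws with bounded support, we also determine what two natural invariance requirements imply.

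The characterization is in the spirit of Arrow (1951). Its proof adapts a device from social choice, that of pushing alternatives to the top or the bottom without changing the outcome (Muller and Satterthwaite, 1977). The closest finite analogue known to us is the index representation of Mishra and Quadir (2014) for the allocation of one object. Univariate quantiles are axiomatized by Fadina, Liu and Wang (2023), among others. In several dimensions, Fill and Machida (2001) show that stochastically ordered laws need not admit a simultaneous monotone coupling, and Ararat and Feinstein (2024) show that convex, lower semicontinuous vector-valued risk measures ignore dependence. Neither result concerns regions of given probability or their estimation.

Section 2 states the requirements and derives their consequences. Section 3 constructs a frontier and its estimator. Section 4 proves that they are optimal. Section 5 gives two illustrations and Section 6 concludes. Proofs are in the Appendix.

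## 2 Concepts of Production Frontier with Several Outputs

Let $K=[0,1]^d$ and let $\mathcal P$ be the set of absolutely continuous laws on $K$. We write $P\preceq P'$ if there is a coupling $Y\le Y'$ with $Y\sim P$ and $Y'\sim P'$. A set $A$ is a *lower set* if $y'\le y\in A$ implies $y'\in A$.

A *rule* of order $\alpha\in(0,1)$ assigns to each $P\in\mathcal P$ a closed lower set $Q_\alpha(P)\subset\mathbb R^d$. The partial frontier at $x$ is the boundary of $Q_\alpha(P_x)$. No continuity in $P$ is assumed. For $\eta\ge0$, consider the following requirements.

- **(M)** Monotonicity: $P\preceq P'$ implies $Q_\alpha(P)\subset Q_\alpha(P')$.
- **(C$_\eta$)** Calibration: $|P(Q_\alpha(P))-\alpha|\le\eta$ for every $P$.
- **(A)** Attainability, for a family of rules: $Q_\alpha(P)\subset Q_\beta(P)\subset\Psi(P)$ for $\alpha\le\beta$.

When $d=1$, the half-lines ending at the quantiles satisfy (M), (C$_0$) and (A).

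Requirement (M) makes $Q_\alpha(P_x)$ increase with $x$ whenever $P_x$ does, and it is essentially necessary for this. Indeed, let $P\preceq P'$ and $0<s<1$. Let $X=1$ with probability $s$ and $X=2$ otherwise, with output laws $P$ and $P'$ respectively. Then $P_1=P\preceq P_2=sP+(1-s)P'$. Monotonicity in $x$ requires $Q_\alpha(P)\subset Q_\alpha(sP+(1-s)P')$, which gives (M) for any rule that is continuous as $s\to0$.

An obvious way to satisfy (M) and (C$_0$) is to aggregate the outputs by a fixed nondecreasing index with null level sets, and to take the quantile of this index. Our first result says that there is no other way, and that this conclusion is stable.

**Theorem 2.1.** *Let $Q_\alpha$ satisfy (M) and (C$_\eta$) on $\mathcal P$. There is a nondecreasing function $h:K\to[0,1]$, not depending on $P$, with the following properties.*

1. *If $\eta=0$, the level sets of $h$ are Lebesgue-null and, for every $P\in\mathcal P$, the set $Q_\alpha(P)$ coincides up to a $P$-null set with $\{h\le c\}$, where $c$ is the $\alpha$-quantile of $h(Y)$.*
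2. *If $\eta>0$, then for every $P\in\mathcal P$ with density at most $D$ there is a number $c$ such that*
$$P\big(Q_\alpha(P)\,\triangle\,\{h\le c\}\big)\le\frac{10D\eta}{\min(\alpha,1-\alpha)}.$$

Thus, where there are firms, a monotone and calibrated frontier takes its level from the data, while its possible shapes are fixed in advance. This is incompatible with resistance.

**Theorem 2.2.** *Let $d\ge2$ and $0<\eta\le\alpha/20$, and let $Q_\alpha$ satisfy (M) and (C$_\eta$) on $\mathcal P$. There are $P,R\in\mathcal P$ such that $Q_\alpha((1-8\eta)P+8\eta R)$ contains a point at distance at least $1/5$ from $\Psi(P)$.*

Under (C$_0$) the theorem applies with every small $\eta$. An arbitrarily small contamination can then leave the frontier outside the production set by a fifth of the range of the data. So the three properties of the univariate frontier cannot be extended together.

The next two results concern rules defined on the set $\mathcal P_b$ of all absolutely continuous laws on $\mathbb R^d$ with bounded support. A rule is *equivariant* under a map $\Gamma$ if it assigns the set $\Gamma(Q_\alpha(P))$ to the law of $\Gamma(Y)$. When outputs are in logarithms, changes of units are translations.

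**Theorem 2.3.** *Let $Q_\alpha$ satisfy (M) and (C$_0$) on $\mathcal P_b$ and be equivariant under translations. There is a vector $w\ge0$, $w\ne0$, such that, for every $P\in\mathcal P_b$, the set $Q_\alpha(P)$ coincides up to a $P$-null set with $\{y\mid w\cdot y\le c\}$, where $c$ is the $\alpha$-quantile of $w\cdot Y$.*

In the original units the index is the Cobb–Douglas aggregate $\prod_jy_j^{w_j}$. Unit invariance leads to a product form in welfare economics too (Kaneko and Nakamura, 1979).

Rules built on an affine invariant depth typically treat the outputs symmetrically and do not depend on their origins and scales. For monotone rules with these invariances we can find the best possible calibration exactly.

**Theorem 2.4.** *Let a rule $Q$ satisfy (M) on $\mathcal P_b$. Assume that it is equivariant under permutations of the outputs and under the maps $y\mapsto(a_jy_j+b_j)_j$ with $a_j>0$. If $\beta\in(0,1)$ and $P(Y\notin Q(P))\ge\beta$ for every $P$, then*
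$$\sup_{P\in\mathcal P_b}P(Y\notin Q(P))\ge\min\Big\{d\beta,\ 1-\frac{1-\beta}{d}\Big\}.$$
*For every $d$ and $\beta$, some such rule attains equality.*

If such a rule always leaves at least 5% of the firms above the frontier, its worst case is at least 10% with two outputs, 25% with five, and 95% with twenty. The bound is attained by Bonferroni rules that use only marginal quantiles, so using the dependence between outputs cannot improve it.

## 3 Nonparametric Estimation

From now on $d\ge2$ and $k=d-1$. We look for a monotone way of trimming the whole frontier that removes little probability, whatever the law. For any law $P$ on $K$, possibly discrete, let $H_P(z)=P(Y\ge z)$. Removing the points where $H_P$ is below a fixed threshold does not work: if the firms are nearly incomparable, all of them are removed. We use instead a threshold at every scale. For $0<\theta\le1$, define

$$T_\theta(P)=\{y\in\mathbb R^d\mid H_P(y-t\mathbf 1)\ge\theta t^{k}\ \text{ for all }t\in(0,1]\}.\tag{1}$$

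The following bound is proved by a covering argument, like the Hardy–Littlewood maximal inequality.

**Proposition 3.1.** *For every law $P$ on $K$, the set $T_\theta(P)$ is a closed lower set contained in $\Psi(P)$, and $P(Y\notin T_\theta(P))\le7^k\theta$.*

Let $\xi_\alpha(P)$ be the lower $\alpha$-quantile of $\mathbf 1\cdot Y$. For $0<\eta\le1$, put

$$Q^*_\alpha(P)=\{y\mid\mathbf 1\cdot y\le\xi_\alpha(P)\}\cap T_{\theta(\alpha)}(P),\qquad\theta(\alpha)=7^{-k}\eta(1-\alpha).\tag{2}$$

The first set supplies the index that Theorem 2.1 makes unavoidable. The second uses the calibration tolerance to protect the frontier against outliers.

**Proposition 3.2.** *On $\mathcal P$, the family $Q^*$ satisfies (M) and (A), and*
$$\alpha-\eta(1-\alpha)\le P(Q_\alpha^*(P))\le\alpha.$$
*Moreover, $Q^*_\alpha(P)\to\Psi(P)$ in Hausdorff distance as $\alpha\to1$.*

Consider a random sample of firms and let $N$ be the number with $X_i\le x$. Given $N\ge1$, their outputs are independent with law $P_x$. Let $\widehat P$ be their empirical law. Our estimator is $Q^*_\alpha(\widehat P)$.

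It is easy to compute. For a point $y$, let $D_{(1)}\le\dots\le D_{(N)}$ be the ordered shortfalls $\max_j(y_j-Y_{ij})$ of the peers. Since $NH_{\widehat P}(y-t\mathbf 1)$ counts the shortfalls not exceeding $t$,

$$y\in T_\theta(\widehat P)\iff D_{(i)}\le\Big(\frac{i-1}{N\theta}\Big)^{1/k}\quad\text{for }i=1,\dots,\lceil N\theta\rceil.$$

The condition for $i=1$ says that $y$ belongs to the FDH. The others ask that enough further peers come close to dominating $y$.

## 4 Asymptotic Properties

A quantile cannot be estimated uniformly over all laws unless its order is allowed to vary slightly. We therefore use an analogue of the Lévy distance. Given a family of rules, call a set $\widehat Q$ *$r$-accurate* at $(\alpha,P)$ if

$$Q_{\alpha-r}(P)-r\mathbf 1\ \subset\ \widehat Q\ \subset\ Q_{\alpha+r}(P)+r\mathbf 1.\tag{3}$$

Here $Q_\beta=\emptyset$ for $\beta\le0$ and $Q_\beta=\Psi$ for $\beta\ge1$.

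Fix $0<\alpha_0<\alpha_1<1$. The data are $N$ independent draws from $(1-\varepsilon)P+\varepsilon R$, where $P\in\mathcal P$ and $R$ is an arbitrary law on $K$. Estimators are random closed sets and may be randomized. Let $r^*(N,\varepsilon,\eta)$ be the infimum of the numbers $r>0$ for which there exist

- a family $(Q_\alpha)_{0<\alpha<1}$ satisfying (M), (C$_\eta$) and (A) on $\mathcal P$, and
- estimators $\widehat Q_\alpha$ such that, for every $\alpha\in[\alpha_0,\alpha_1]$, $P$ and $R$, property (3) holds with probability at least $3/4$.

With one output, the Dvoretzky–Kiefer–Wolfowitz inequality gives $r^*(N,\varepsilon,0)\le2N^{-1/2}+\varepsilon$. With several outputs the answer is different.

**Theorem 4.1.** *Let $d\ge2$, $N\ge1$, $0\le\varepsilon\le1$ and $0\le\eta\le\alpha_0/20$. Put*
$$\rho=\min\Big\{1,\ (N\eta)^{-1/2}+\Big(\frac{\log(2+N\eta)}{N\eta}+\frac{\varepsilon}{\eta}\Big)^{1/(d-1)}\Big\},$$
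*with $\rho=1$ if $\eta=0$. There are constants $0<c<C$, depending only on $d,\alpha_0,\alpha_1$, such that*
$$c\rho\le r^*(N,\varepsilon,\eta)\le C\rho.$$
*When $\rho<1$, the upper bound is attained by the family (2) and the estimator $Q_\alpha^*(\widehat P)$, which does not use $\varepsilon$.*

Under exact calibration, therefore, no family satisfying (M) and (A) has a uniformly consistent estimator, even without outliers. With a tolerance $\eta$, the effective sample size is $N\eta$ and the effective contamination is $\varepsilon/\eta$. For two outputs, the rate is $(N\eta)^{-1/2}+\varepsilon/\eta$ as long as this is below one. For three or more outputs, a uniform rate $N^{-1/2}$ is impossible for every $\eta$ in the stated range. The number of inputs matters only through $N$.

The least favorable laws consist of many small groups of mutually incomparable firms. At a fixed law with a regular frontier, the parametric rate holds in every dimension.

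**Theorem 4.2.** *Fix $\eta\in(0,1]$ and $\alpha\in(0,1)$, and let $\varepsilon=0$. Assume that $P\in\mathcal P$ satisfies*
$$\sup_{y\notin\Psi(P)}H_P(y-t\mathbf 1)=o(t^{d-1})\quad\text{as }t\to0.\tag{4}$$
*Then there are random variables $r_N=O_P(N^{-1/2})$ such that, with probability tending to one,*
$$Q^*_{\alpha-r_N}(P)\subset Q^*_\alpha(\widehat P)\subset Q^*_{\alpha+r_N}(P).$$

For example, suppose that $P$ has a bounded density and that $\Psi(P)\cap\mathbb R_+^d=\{y\ge0\mid g(y)\le0\}$, where the partial derivatives of $g$ lie between two positive constants. For $y\notin\Psi(P)$, the support points above $y-t\mathbf 1$ lie in a cube of side $O(t)$. The supremum in (4) is then $O(t^d)$.

## 5 Illustrations

### 5.1 A linear frontier

Let $P_x$ be uniform on the simplex $\{y\ge0\mid\mathbf 1\cdot y\le1\}$, on which $H_{P_x}(y)=(1-\mathbf 1\cdot y)^d$. The region $\{H_{P_x}>1-\alpha\}$ of Daouia and Simar (2007) has probability $(1-(1-\alpha)^{1/d})^d$. For $\alpha=.95$ this is $.60$ with two outputs, $.25$ with three, and $.02$ with five. The loss of calibration is thus large even for a very regular law. In contrast, with $\eta=.04$ the region $Q^*_{.95}$ has probability between $.948$ and $.95$, in every dimension and for every law in $\mathcal P$.

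### 5.2 One output and unconditional calibration

Our results also apply to the joint law of $(-X,Y)$, rescaled to a cube of dimension $d=p+1$. Lower sets are then production sets with free disposability. Requirement (C$_0$) says that a proportion $\alpha$ of *all* firms lies below the frontier. This is the population form of the quantile property that Dai et al. (2022) find violated by order-$\alpha$ estimators. Requirement (M) says that the benchmark does not retreat when firms save inputs or raise output.

By Theorem 2.2, a rule on $\mathcal P$ that has the quantile property, and that stays at distance less than $1/5$ from the production set under some fixed positive rate of contamination, must violate (M). This is already so with one input and one output.

## 6 Conclusions

The combination of calibration, monotonicity and resistance found by Aragon et al. (2005) is special to one output. With several outputs, the first two properties amount to choosing an output index in advance, and they exclude the third. Once a calibration tolerance is fixed, Theorem 4.1 gives the best attainable accuracy, and the frontier (2) attains it.

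Our negative results concern rules that depend only on the relevant law and meet the requirements on all of $\mathcal P$ or $\mathcal P_b$. They do not exclude better behavior within a restricted model, such as a parametric one. The frontier (2) depends on how the outputs are scaled to the cube, and we have not derived the limit distribution of its estimator.

## References

Aragon, Y., A. Daouia, & C. Thomas-Agnan (2005) Nonparametric frontier estimation: a conditional quantile-based approach. *Econometric Theory* 21, pp. 358-389.

Ararat, Ç., & Z. Feinstein (2024) On the separability of vector-valued risk measures. *SIAM Journal on Financial Mathematics* 15.

Arrow, K.J. (1951) *Social Choice and Individual Values*. New York: Wiley.

Belloni, A., & R.L. Winkler (2011) On multivariate quantiles under partial orders. *Annals of Statistics* 39, pp. 1125-1179.

Cazals, C., J.P. Florens, & L. Simar (2002) Nonparametric frontier estimation: a robust approach. *Journal of Econometrics* 106, pp. 1-25.

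Chernozhukov, V., A. Galichon, M. Hallin, & M. Henry (2017) Monge–Kantorovich depth, quantiles, ranks and signs. *Annals of Statistics* 45, pp. 223-256.

Dai, S., T. Kuosmanen, & X. Zhou (2022) Partial frontiers are not quantiles. arXiv:2205.11885.

Daouia, A., & L. Simar (2007) Nonparametric efficiency analysis: a multivariate conditional quantile approach. *Journal of Econometrics* 140, pp. 375-400.

Fadina, T., P. Liu, & R. Wang (2023) One axiom to rule them all: a minimalist axiomatization of quantiles. *SIAM Journal on Financial Mathematics* 14, pp. 644-662.

Fill, J.A., & M. Machida (2001) Stochastic monotonicity and realizable monotonicity. *Annals of Probability* 29, pp. 938-978.

Garcin, M., D. Guégan, & B. Hassani (2023) A multivariate quantile based on Kendall ordering. *REVSTAT* 21, pp. 77-96.

Hamel, A.H., & D. Kostner (2018) Cone distribution functions and quantiles for multivariate random variables. *Journal of Multivariate Analysis* 167, pp. 97-113.

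Kaneko, M., & K. Nakamura (1979) The Nash social welfare function. *Econometrica* 47, pp. 423-435.

Kiefer, J. (1961) On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics* 11, pp. 649-660.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, pp. 1269-1283.

Mishra, D., & A. Quadir (2014) Non-bossy single object auctions. *Economic Theory Bulletin* 2, pp. 93-110.

Muller, E., & M.A. Satterthwaite (1977) The equivalence of strong positive association and strategy-proofness. *Journal of Economic Theory* 14, pp. 412-418.

Okamoto, M. (1959) Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10, pp. 29-35.

Serfling, R.J. (2002) Quantile functions for multivariate analysis: approaches and applications. *Statistica Neerlandica* 56, pp. 214-232.

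## APPENDIX: PROOFS

We write $\lambda_B$ for the uniform law on $B$, $\lambda=\lambda_K$, and $P\wedge P'$ for the largest measure below both $P$ and $P'$. The order $\alpha$ is omitted when it is fixed. The first lemma says that two populations rank the firms they have in common in almost the same way. It holds on any cube $K$.

**Lemma A.1.** *Let $Q$ satisfy (M) and (C$_\eta$) on $\mathcal P$. If $P,P'\in\mathcal P$ and $\mu\le P\wedge P'$ is a measure, then*
$$\min\{\mu(Q(P)\setminus Q(P')),\ \mu(Q(P')\setminus Q(P))\}\le4\eta.$$

**Proof.** Put $A=Q(P)$, $A'=Q(P')$, $\nu=P-\mu$ and $\nu'=P'-\mu$. Both $\nu$ and $\nu'$ have mass $b=1-\mu(K)$. We may assume $b>0$, since otherwise $P=P'$.

Normalize the nonzero measures among $\nu|_A$, $\nu|_{A^c}$, $\nu'|_{A'}$ and $\nu'|_{A'^c}$, and draw one vector from each, independently. Let $L$ and $U$ be the laws of their componentwise minimum and maximum. Every fixed selection of coordinates from these vectors, one for each position, has a density. Hence $L,U\in\mathcal P$. Each of the normalized measures lies between $L$ and $U$ for $\preceq$, and the laws
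$$S_a=\mu+aL+(b-a)U,\qquad0\le a\le b,$$
decrease with $a$.

Take $a=\nu(A)$ and $P^+=\mu+\nu|_A+(b-a)U$. Then $P\preceq P^+$ and $S_a\preceq P^+$, so $B=Q(P^+)$ contains both $A$ and $Q(S_a)$. Put $w=\mu(B\setminus A)+(b-a)U(B)$. We have
$$P(A)+w=P^+(B)\le\alpha+\eta.$$
Since $P(A)\ge\alpha-\eta$, this gives $\mu(Q(S_a)\setminus A)\le w\le2\eta$. Moreover,
$$\alpha-\eta\le S_a(Q(S_a))\le\mu(A)-\mu(A\setminus Q(S_a))+a+w\le\alpha+\eta-\mu(A\setminus Q(S_a)).$$
Thus $\mu(A\setminus Q(S_a))\le2\eta$ as well.

The same two bounds hold for $A'$ and $S_{a'}$, where $a'=\nu'(A')$. Suppose, by symmetry, that $a\ge a'$. Then $Q(S_a)\subset Q(S_{a'})$, and
$$\mu(A\setminus A')\le\mu(A\setminus Q(S_a))+\mu(Q(S_{a'})\setminus A')\le4\eta.\qquad\square$$

**Proof of Theorem 2.1.** Suppose first that $\eta>0$. Put $m=\min(\alpha,1-\alpha)$ and $\delta=\min\{1,\eta/(md)\}$. For $s\in[0,1]$, let
$$R_s=m\lambda+(\alpha-ms)\lambda_{[0,\delta]^d}+(1-\alpha-m(1-s))\lambda_{[1-\delta,1]^d},\qquad B_s=Q(R_s)\cap K.$$
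By (M), the sets $B_s$ increase with $s$.

If $\lambda(B_s)>\eta/m$, then $B_s$ contains a point with all coordinates above $\delta$, and hence contains $[0,\delta]^d$. Calibration then gives $m\lambda(B_s)+\alpha-ms\le\alpha+\eta$. Similarly, if $\lambda(B_s)<1-\eta/m$, then $B_s$ misses $[1-\delta,1]^d$, and $m\lambda(B_s)+\alpha-ms\ge\alpha-\eta$. In all cases, $|\lambda(B_s)-s|\le\eta/m$.

Define $h(y)=\inf\{s\mid y\in B_s\}$, with $\inf\emptyset=1$. This function is nondecreasing. We have $\{h<c\}=\bigcup_{s<c}B_s$ and, for $c<1$, $\{h\le c\}=\bigcap_{s>c}B_s$. Therefore
$$c-\eta/m\le\lambda(h<c)\le\lambda(h\le c)\le c+\eta/m,\qquad c\in[0,1].\tag{5}$$

Let $P\in\mathcal P$, $A=Q(P)$ and $\mu=P\wedge m\lambda$. Put $c=\sup\{s\mid\mu(B_s\setminus A)\le4\eta\}$, with $\sup\emptyset=0$. Then $\mu(\{h<c\}\setminus A)\le4\eta$. For $s>c$, Lemma A.1 applied to $P$ and $R_s$ gives $\mu(A\setminus B_s)\le4\eta$, and hence $\mu(A\setminus\{h\le c\})\le4\eta$. By (5), $\mu(h=c)\le2\eta$. Altogether,
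$$\mu(A\,\triangle\,\{h\le c\})\le10\eta.\tag{6}$$
If the density of $P$ is at most $D$, then $\mu\ge(m/D)P$. This proves part 2.

If $\eta=0$, apply the construction with $\eta=1/j$ to obtain functions $h_j$. Bounded nondecreasing functions on $K$ form a relatively compact subset of $L^1$. So a subsequence converges almost everywhere, and its upper limit $h$ is nondecreasing. By (5), $h$ is uniformly distributed under $\lambda$.

For a given $P$, take a further subsequence along which the thresholds $c_j$ converge to some $c$. Since $\lambda(h=c)=0$, (6) gives $\mu(A\,\triangle\,\{h\le c\})=0$. The measures $\mu$ and $P$ have the same null sets, and $P(A)=\alpha$. This proves part 1. $\square$

The next lemma provides the laws used in Theorems 2.2 and 4.1.

**Lemma A.2.** *Under the assumptions of Theorem 2.2, let $\ell\ge1$ be an integer and $M=\ell^{d-1}$. There are a law $P^*\in\mathcal P$ and at least $M/2$ disjoint closed cubes $B$, called exposed cells, such that:*

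1. *the restriction of $P^*$ to $B$ is $(8\eta/M)\lambda_B$;*
2. *$B$ meets $Q_\alpha(P^*)$;*
3. *if $P^B$ denotes $P^*$ conditioned on $B^c$, the distance from $B$ to $\Psi(P^B)$ is at least $1/(20d\ell)$, and at least $1/5$ when $\ell=1$.*

**Proof.** Let $V_1=[.6,.7]\times[.1,.2]^{d-1}$ and $W_1=V_1+.2\,\mathbf 1$. Obtain $V_2$ and $W_2$ by exchanging the first two coordinates. Every point of $W_i$ dominates every point of $V_i$.

Put $s=1/(10d\ell)$ and consider the $M$ points
$$s\Big(i_1,\dots,i_k,\ k\ell-\sum_ji_j\Big),\qquad1\le i_1,\dots,i_k\le\ell.$$
They have the same coordinate sum, so each exceeds any other by at least $s$ in some coordinate. Translate them by the lower corner of $V_1$ and use them as lower corners of cubes of side $s/2$. These cells lie in $V_1$. Every point of one cell exceeds every point of another by at least $s/2$ in some coordinate.

Let $\mu_1$ put mass $8\eta/M$ uniformly on each cell, and let $\mu_2$ be its mirror image in $V_2$. Define
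$$P_1=\mu_1+\mu_2+(1-16\eta)\lambda_{W_2},\qquad P_2=\mu_1+\mu_2+(1-16\eta)\lambda_{W_1}.$$
If $Q(P_1)$ missed a point of $V_2$, it would miss all of $W_2$, and its probability would be at most $16\eta<\alpha-\eta$. Hence $V_2\subset Q(P_1)$, and likewise $V_1\subset Q(P_2)$. Lemma A.1 with $\mu=\mu_1+\mu_2$ now reads
$$\min\{\mu_2(Q(P_2)^c),\ \mu_1(Q(P_1)^c)\}\le4\eta.$$

The two cases are symmetric, so suppose that $\mu_1(Q(P_1)^c)\le4\eta$, and take $P^*=P_1$. Since $\mu_1$ has mass $8\eta$, at least half of the cells meet $Q(P^*)$. Property 3 follows from the separation of the cells, and from the fact that the first coordinate is at least $.6$ on $V_1$ and at most $.4$ on $V_2\cup W_2$. $\square$

**Proof of Theorem 2.2.** Apply Lemma A.2 with $\ell=1$, and take $P=P^B$ and $R=\lambda_B$. $\square$

**Proof of Theorem 2.3.** In this proof, balls and norms are Euclidean. Let $B_a$ be the open ball of radius $a$ centered at the origin, and let $A=Q(\lambda_{B_a})$. By equivariance and Lemma A.1, for every $b$ the sets $A$ and $A+b$ are nested almost everywhere on $B_a\cap(B_a+b)$.

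For a smooth $\phi\ge0$ with compact support in $B_a$, put $G(\phi)=\int_A\nabla\phi$. For $v\in\mathbb R^d$,
$$v\cdot G(\phi)=\lim_{s\downarrow0}\frac1s\Big(\int_{A+sv}\phi-\int_A\phi\Big).$$
Choose a sequence $s\downarrow0$ along which the direction of the nesting is constant. It follows that $v\cdot G(\phi)$ is either nonnegative for all $\phi$ or nonpositive for all $\phi$.

Two nonzero vectors that are not positively proportional have scalar products of opposite signs with some $v$. Hence all the $G(\phi)$ lie on one ray. They are not all zero, because $0<\lambda_{B_a}(A)<1$. Let $w_a$ be the unit vector of this ray. Since $A$ is a lower set, $w_a\ge0$.

On smaller balls, the mollifications of the indicator of $A$ have gradients in $-\mathbb R_+w_a$, so they are nonincreasing functions of $w_a\cdot y$. Consequently $A=\{w_a\cdot y\le a\gamma\}$ almost everywhere on $B_a$. By calibration, $\gamma\in(-1,1)$ depends only on $\alpha$ and $d$.

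Now let $P$ be supported in $B_u$, let $a>2u/(1-|\gamma|)$, and let $c$ be the $\alpha$-quantile of $w_a\cdot Y$. The ball $B'=B_a+(c-a\gamma)w_a$ contains $B_u$, and $Q(\lambda_{B'})=\{w_a\cdot y\le c\}$ almost everywhere on $B'$. Apply Lemma A.1 with $\mu=P\wedge\lambda_{B'}$. This halfspace and $Q(P)$ are nested up to a $P$-null set. Both have probability $\alpha$, so they coincide up to such a set. Taking $P=\lambda_{B_1}$ shows that $w_a=w_1$ for all large $a$. $\square$

**Proof of Theorem 2.4.** Let $\zeta_j(u)$ be the $u$-quantile of $Y_j$. The rules
$$\{y\mid y_j\le\zeta_j(1-\beta)\text{ for all }j\},\qquad\{y\mid y_j\le\zeta_j((1-\beta)/d)\text{ for some }j\}$$
are monotone and equivariant. By the union bound, the probabilities of their complements lie in $[\beta,d\beta]$ and $[\beta,1-(1-\beta)/d]$ respectively. It remains to prove the lower bound.

Fix $0<t<\beta$ and put $m=\min\{dt,1-(1-t)/d\}$. Number the coordinates $j=0,\dots,d-1$, and let $\langle\cdot\rangle$ denote reduction modulo $d$. Let $P$ put mass $t$ uniformly on $[d,d+1]^d$, and mass $(1-t)/d$ uniformly on each cube
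$$B_i=\prod_j\big[\langle i+j\rangle-\tfrac12,\ \langle i+j\rangle\big],\qquad i=0,\dots,d-1.$$
Since $t<\beta$, some $B_i$ is not contained in $Q(P)$. Cyclic shifts of the coordinates preserve $P$ and permute these cubes transitively. Hence the upper corner $v=(0,1,\dots,d-1)$ of $B_0$ is not in $Q(P)$.

Put $\Lambda=2d+1$ and $J_l=[-\Lambda^{d-l},1-\Lambda^{d-l}]$ for $l=-1,\dots,d-1$. Let $P'$ put mass $1-m$ uniformly on $J_{-1}^d$, and mass $m/d$ uniformly on each cube $B'_i=\prod_jJ_{\langle i+j\rangle}$. The map
$$\Gamma(y)_j=\Lambda^{d-j}\big(2(y_j-j)-1\big)$$
sends $v$ to the lower corner of $B'_0$. If $y_j\ge j+\frac12$, then $\Gamma(y)_j\ge0$, which is above every $J_l$. If $y_j\ge-\frac12$, then $\Gamma(y)_j\ge-2d\Lambda^{d-j}$, which is above $J_l$ for every $l<j$. We deduce three facts:

- $\Gamma([d,d+1]^d)$ dominates the whole support of $P'$.
- $\Gamma(B_i)$ dominates $B'_i$ for $i\ne0$.
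- The image of the support of $P$ dominates $J_{-1}^d$.

For each $i\neq0$, couple mass $\min(m,1-t)/d$ of $B'_i$ with $\Gamma(B_i)$. The mass left in $\bigcup_iB'_i$ is
$$\max\{m/d,\ m-(d-1)(1-t)/d\}\le t,$$
and we couple it with $\Gamma([d,d+1]^d)$. Couple $J_{-1}^d$ with what remains. This shows that $P'$ is dominated by the image of $P$ under $\Gamma$.

By (M) and equivariance, $\Gamma(v)\notin Q(P')$. So $Q(P')$ misses $B'_0$ and, by cyclic symmetry, every $B'_i$. Thus $P'(Y\notin Q(P'))\ge m$. Let $t\uparrow\beta$. $\square$

**Proof of Proposition 3.1.** Write $H=H_P$ and $T=T_\theta(P)$. Since $H$ is nonincreasing and upper semicontinuous, $T$ is a closed lower set. It contains the origin. If $y\notin\Psi(P)$, then $H(y-t\mathbf 1)=0$ for small $t$, so $T\subset\Psi(P)$. Define
$$\tau(y)=\max\{s\mid y+s\mathbf 1\in T\}.\tag{7}$$
This function is finite and nonincreasing, and $\tau(y+s\mathbf 1)=\tau(y)-s$. It is therefore 1-Lipschitz, and $T=\{\tau\ge0\}$.

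Fix $\delta>0$. For $u\in[-1,1]^k$, let $y_u=(u,0)+(\tau(u,0)+\delta)\mathbf 1$. Then $\tau(y_u)=-\delta$, and $u\mapsto y_u$ is 2-Lipschitz. As $y_u\notin T$, there is $t_u\in(0,1]$ with $H(y_u-t_u\mathbf 1)<\theta t_u^k$.

The open balls with centers $u$ and radii $t_u/6$ cover $[-1,1]^k$. By compactness and Vitali's covering lemma, there are finitely many disjoint ones, with centers $u_i$, whose triples cover this cube. Comparing volumes inside $[-7/6,7/6]^k$ gives $\sum_it_{u_i}^k\le7^k$.

Let $y\in K$ satisfy $\tau(y)\le-\delta$, and put $u=(y_j-y_d)_{j<d}$. Then $y\ge y_u$. For some $i$ we have $|u-u_i|\le t_{u_i}/2$, and so $y\ge y_{u_i}-t_{u_i}\mathbf 1$. Therefore
$$P(\tau(Y)\le-\delta)\le\sum_iH(y_{u_i}-t_{u_i}\mathbf 1)\le7^k\theta.$$
Let $\delta\downarrow0$. $\square$

**Proof of Proposition 3.2.** Both $H_P$ and $\xi_\alpha(P)$ increase with $P$, which gives (M). Both sets in (2) increase with $\alpha$, and the first has probability $\alpha$. Proposition 3.1 then gives (A) and the probability bounds.

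By compactness of the support, for every $s>0$,
$$\delta_s:=\inf_{y\in\Psi(P)}H_P(y-s\mathbf 1)>0.\tag{8}$$
If $1-\alpha<\delta_s$, both sets in (2) contain $\Psi(P)-s\mathbf 1$. This proves the convergence. $\square$

**Proof of Theorem 4.1.** Constants depend only on $d,\alpha_0,\alpha_1$.

*Lower bound.* Since (C$_0$) implies (C$_\eta$) for every $\eta>0$, it suffices to treat $\eta>0$. Let a family and its estimators achieve accuracy $r$. We may assume that $r<\min\{\alpha_1-\alpha_0,1/(80d)\}$. Uncontaminated samples belong to the model, as we may take $R=P$.

Apply Lemma A.2 at order $\alpha_0$ with $\ell=\lfloor1/(80dr)\rfloor$. Then $M\ge(160dr)^{-k}$, and each cell has mass $\delta=8\eta/M<1/2$. For an exposed cell $B$, let $E_B$ be the event that $\widehat Q_{\alpha_0+r}+r\mathbf 1$ does not meet $B$. Since $2r<1/(20d\ell)$, (3) and (A) show that accuracy for $P^B$ implies $E_B$. On the other hand, accuracy for $P^*$ implies that no $E_B$ occurs.

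(a) Suppose that $\delta\le\varepsilon$. Then $P^*=(1-\varepsilon)P^B+\varepsilon R$, with $R=(1-\delta/\varepsilon)P^B+(\delta/\varepsilon)\lambda_B$. Under $P^*$, the event $E_B$ would have probability at least $3/4$ and at most $1/4$. Hence $\delta>\varepsilon$, which gives $r\ge c(\varepsilon/\eta)^{1/k}$.

(b) Sample from $P^*$. Let $M'\ge M/2$ be the number of exposed cells and put $\pi=(1-\delta)^N$. Let $Z$ count the exposed cells $B$ that contain no observation and for which $E_B$ occurs. Given that $B$ contains no observation, the sample comes from $P^B$, so $EZ\ge\frac34M'\pi$. Two given cells are both empty with probability $(1-2\delta)^N\le\pi^2$, so $EZ^2\le M'\pi+(M'\pi)^2$.

If $M'\pi\ge1$, the Cauchy–Schwarz inequality gives $\Pr(Z>0)\ge9/32>1/4$, a contradiction. As $\pi\ge e^{-2N\delta}$, we conclude that $M\log(M/2)<16N\eta$. Hence $M\le C\max\{1,N\eta/\log(2+N\eta)\}$, and
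$$r\ge c\min\Big\{1,\Big(\frac{\log(2+N\eta)}{N\eta}\Big)^{1/k}\Big\}.$$

(c) Apply Lemma A.2 again, now with $\ell=1$. Put $m=\lfloor8\sqrt{N\eta}\rfloor+1$ and
$$P_i=(1-p_i)P^B+p_i\lambda_B,\qquad p_i=8\eta(1-i/m)^2,\qquad i=0,\dots,m.$$
Then $P_0=P^*$ and $P_m=P^B$. Since $p_i\le1/2$,
$$\int\big(\sqrt{dP_i}-\sqrt{dP_{i+1}}\big)^2\le2\big(\sqrt{p_i}-\sqrt{p_{i+1}}\big)^2=16\eta/m^2.$$
So the total variation distance between consecutive $N$-fold products is at most $4\sqrt{N\eta}/m<1/2$.

Suppose that $2mr\le\min\{\alpha_1-\alpha_0,1/10\}$, and put $\beta_i=\alpha_0+2ir$. With positive probability, the estimator of order $\beta_i+r$ is accurate for both $P_i$ and $P_{i+1}$. Therefore
$$Q_{\beta_i}(P_i)\subset Q_{\beta_{i+1}}(P_{i+1})+2r\mathbf 1.$$
Iterating gives $Q_{\alpha_0}(P^*)\subset\Psi(P^B)+\mathbf 1/10$, which contradicts Lemma A.2. Hence $r\ge c\min\{1,(N\eta)^{-1/2}\}$. Together, (a), (b) and (c) give $r\ge c\rho$.

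*Upper bound.* The empty set is 1-accurate, and the family $\{\mathbf 1\cdot y\le\xi_\alpha(P)\}\cap\Psi(P)$ satisfies (M), (C$_0$) and (A). So $r^*\le1$, and we may assume $\rho<1$. Then $N\eta>1$, $1/\rho\le\sqrt{N\eta}$ and $\varepsilon\le\rho$.

Fix $\alpha\in[\alpha_0,\alpha_1]$ and put $\theta=\theta(\alpha)$, so that $c\eta\le\theta\le7^{-k}\eta$. Let $H$, $\widetilde H$ and $\widehat H$ correspond to $P$, $\widetilde P=(1-\varepsilon)P+\varepsilon R$ and $\widehat P$. Note that $|\widetilde H-H|\le\varepsilon$. We shall prove that, with probability at least $7/8$,
$$T_\theta(P)-C\rho\mathbf 1\subset T_\theta(\widehat P)\subset T_\theta(P)+C\rho\mathbf 1.\tag{9}$$

This suffices. Indeed, an empirical distribution function deviates from its mean by more than $s$ somewhere with probability at most $2e^{-2Ns^2}$ (Massart, 1990). So, with probability at least $7/8$, the distribution functions of $\mathbf 1\cdot Y$ under $\widehat P$ and $P$ differ by at most $2N^{-1/2}+\varepsilon\le3\rho$. Then $\xi_{\alpha-r}(P)\le\xi_\alpha(\widehat P)\le\xi_{\alpha+r}(P)$ for $r\ge3\rho$, whenever these orders are in $(0,1)$. With (9) and the monotonicity of $\theta(\cdot)$, this yields (3) for $r=C'\rho$.

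*Proof of (9) for $d\ge3$.* A binomial proportion $\hat p$ with mean $p$ satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|\ge\sigma)\le2e^{-N\sigma^2}$ (Okamoto, 1959). The orthants $O_z=\{y\mid y\ge z\}$ with $z\in\rho\mathbb Z^d$ have at most $(2+1/\rho)^d$ distinct traces on $K$. Take $\sigma^2=C\log(2+N\eta)/N$. With probability at least $7/8$, we have $|\widehat H^{1/2}-H^{1/2}|\le\sigma+\sqrt\varepsilon$ on this grid.

Put $G=(H/\theta)^{1/k}$ and $\widehat G=(\widehat H/\theta)^{1/k}$. Since $2/k\le1$, on the grid
$$|\widehat G-G|\le\big((\sigma+\sqrt\varepsilon)^2/\theta\big)^{1/k}\le C_1\rho.$$

Let $r=(C_1+1)\rho$, $y\in T_\theta(P)$, $t\in(0,1]$ and $z=y-(t+r)\mathbf 1$. If $t+r\ge1$, then $\widehat H(z)=1$. Otherwise, choose a grid point $z^\circ$ with $z\le z^\circ\le z+\rho\mathbf 1$. Then
$$\widehat G(z)\ge\widehat G(z^\circ)\ge G(z+\rho\mathbf 1)-C_1\rho\ge t.$$
Hence $y-r\mathbf 1\in T_\theta(\widehat P)$. Exchanging the roles of $P$ and $\widehat P$ gives the other inclusion.

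*Proof of (9) for $d=2$.* A union bound would lose a logarithm here, so we use chaining. Two facts hold for any law on $K$, and so for $P$ and $\widehat P$. First, if $y\in T_\theta$, then its positive part belongs to $T_\theta\cap K$. Second, the inequality in (1) extends to $t\le7$, because its left side equals one for $t\ge1$.

Let $\tau$ be given by (7) for $T=T_\theta(P)$. On $[-2,2)^2$ we have $\tau\le3$, and hence
$$g(z):=H(z)-\theta\tau(z)\ge0.$$
For $z,z'$ in this square, $H(z\vee z')\ge\theta\tau(z\vee z')\ge\theta\tau(z)-\theta|z-z'|$. Since $O_z\cap O_{z'}=O_{z\vee z'}$, it follows that
$$P(O_z\triangle O_{z'})\le g(z)+g(z')+2\theta|z-z'|.\tag{10}$$

At level $j$, partition $[-2,2)^2$ into $4^j$ half-open squares of side $2^{2-j}$. Let $J$ be the first level with side at most $\rho$, and let $\mathcal G$ be the set of lower corners at that level. In each square of level $j\le J$, select a point of $\mathcal G$ that minimizes $g$ there. For $z\in\mathcal G$, let $z_j$ be the point selected in its square of level $j$. Then $z_J=z$ and $g(z_j)\le g(z)$.

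Write the indicator of $O_z$ as $\sum_{j=0}^Jf_j$, where $f_0$ is the indicator of $O_{z_0}$ and $f_j$ is the difference of the indicators of $O_{z_j}$ and $O_{z_{j-1}}$. As $z$ varies, there are at most $4^j$ functions $f_j$. By (10), and by $\tau\le3$ for $j=0$,
$$\widetilde Pf_j^2\le2g(z)+\varepsilon+16\theta2^{-j}.$$

For $|f|\le1$, Bernstein's inequality gives $|(\widehat P-\widetilde P)f|\le(2s\widetilde Pf^2/N)^{1/2}+s/N$ with probability at least $1-2e^{-s}$. Use it with $s=2j+5$ for every $f_j$, and sum over $j$. With probability at least $7/8$, for all $z\in\mathcal G$,
$$|\widehat H(z)-\widetilde H(z)|\le C\Big(\sqrt{\frac\theta N}+\sqrt{\frac{(g(z)+\varepsilon)J^3}N}+\frac{J^2}N\Big)\le g(z)+\varepsilon+C'\Big(\sqrt{\frac\theta N}+\frac{J^3}N\Big).$$
Since $J\le C\log(2+N\eta)$, we have $J^3/N\le C\theta(N\eta)^{-1/2}$. So, for $r=C_2\rho$ with a suitable $C_2\ge1$,
$$|\widehat H-H|\le g+\theta r\quad\text{on }\mathcal G.\tag{11}$$
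For $z\in[-2,1]^2$, let $z^\circ\in\mathcal G$ satisfy $z\le z^\circ\le z+r\mathbf 1$.

Let $y\in T_\theta(P)\cap K$, $t\in(0,1]$ and $z=y-(t+2r)\mathbf 1$. If $t+2r\ge1$, then $\widehat H(z)=1$. Otherwise (11) gives
$$\widehat H(z)\ge\widehat H(z^\circ)\ge\theta(\tau(z^\circ)-r)\ge\theta t.$$
Thus $y-2r\mathbf 1\in T_\theta(\widehat P)$.

Conversely, let $y\in T_\theta(\widehat P)\cap K$. We have $\tau(y)\ge-1$, and we claim that $\tau(y)\ge-5r$. We may suppose $\tau(y)<-2r$. The point $y'=y+(\tau(y)+r)\mathbf 1$ is not in $T_\theta(P)$. So there is $t\in(0,1]$ such that $z=y'-t\mathbf 1$ satisfies $H(z)<\theta t$. Moreover, $z\in[-2,1]^2$ and $\tau(z)=t-r$.

It follows that $g(z^\circ)\le2\theta r$, and (11) gives $\widehat H(z^\circ)\le\theta(t+3r)$. But $z^\circ\le y-t'\mathbf 1$ with $t'=t-\tau(y)-2r\in(0,2]$, so $\widehat H(z^\circ)\ge\theta t'$. Comparing the two bounds proves the claim. Passing to positive parts extends both inclusions to points outside $K$, and (9) follows. $\square$

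**Proof of Theorem 4.2.** Put $\theta=\theta(\alpha)$, $H=H_P$ and $\widehat H=H_{\widehat P}$. By (4), we can choose $t\in(0,1]$ such that $H(y-2t\mathbf 1)<\theta t^k/2$ for all $y\notin\Psi(P)$. Then $T_{\theta/2}(P)+t\mathbf 1\subset\Psi(P)$. By (8), $H\ge\delta_{t/2}$ on the lower set $V=T_{\theta/2}(P)+(t/2)\mathbf 1$.

Let $\kappa=\sup|\widehat H-H|/\delta_{t/2}$. The empirical law converges uniformly over orthants at the rate $N^{-1/2}$ (Kiefer, 1961), so $\kappa=O_P(N^{-1/2})$. On $V$ we have $(1-\kappa)H\le\widehat H\le(1+\kappa)H$. When $\kappa\le1/2$, this gives
$$T_{\theta/(1-\kappa)}(P)\subset T_\theta(\widehat P),\qquad T_\theta(\widehat P)\cap V\subset T_{\theta/(1+\kappa)}(P)\subset T_{\theta/2}(P).$$
If $T_\theta(\widehat P)$ had a point outside $V$, moving it in the direction $-\mathbf 1$ would give a point of $T_\theta(\widehat P)$ in $V\setminus T_{\theta/2}(P)$. This is impossible, so $T_\theta(\widehat P)\subset T_{\theta/(1+\kappa)}(P)$.

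Let $r_N$ be the larger of $2\kappa$ and the uniform distance between the distribution functions of $\mathbf 1\cdot Y$ under $\widehat P$ and $P$. Then $r_N=O_P(N^{-1/2})$. With probability tending to one, $r_N<\min(\alpha,1-\alpha)$, and in that case
$$\theta(\alpha-r_N)\ge\frac{\theta}{1-\kappa},\qquad\theta(\alpha+r_N)\le\frac{\theta}{1+\kappa},\qquad\xi_{\alpha-r_N}(P)\le\xi_\alpha(\widehat P)\le\xi_{\alpha+r_N}(P).$$
The two inclusions now follow from (2). $\square$
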